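# ON THE BEST SPEED OF STOCHASTIC APPROXIMATION OVER CONVEX CLASSES: SIX IS THE CRITICAL DIMENSION FOR THE TWO-POINT BOUND

Claude

*Autonomous unpublished manuscript*

## 1. Summary.

A convex function $f$ of $k$ variables, known to belong to a convex class $\mathcal F$, is to be minimized on a compact convex set. We may take $n$ observations, with normal errors, of values of $f$ or of other uniformly bounded linear functionals of $f$. Their design is chosen sequentially, possibly from a restricted class. Let $R_n$ be the minimax expected excess of $f$ over its minimum at the point finally proposed. Pairs of functions which the observations cannot separate give the *two-point bound* $R_n\ge\frac14\omega(n^{-1/2})$. The modulus $\omega$, defined in (2.4), is the value of a deterministic extremal problem. We ask whether some choice of design always attains this bound.

Up to a power of $\log n$, the answer is yes if $k\le6$ and no if $k\ge7$. More precisely, with no assumption of smoothness or strong convexity,

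$$R_n\le (C\log n)^C\,\omega(n^{-\gamma}),\qquad \gamma=2/\max\{4,\,k-2\},$$

where $C$ depends only on $k$ (Theorem 4.3). For $k\ge 7$ the exponent $\gamma$ cannot be increased (Theorem 5.4).

The same threshold holds in the Kiefer-Wolfowitz case, where values of $f$ can be observed everywhere. The condition $\omega(\epsilon)=O(\epsilon^2)$ is necessary for the Robbins-Monro speed $n^{-1}$. Up to logarithms, it guarantees this speed for $k\le6$ and the speed $n^{-(k-2)/(2k-8)}$ for $k\ge7$ (Theorem 4.6). The last exponent cannot be increased either (Theorem 5.5).

## 2. Introduction.

Fabian (1967) obtained the mean square error $O(n^{-s/(s+1)})$ for functions with $s+1$ derivatives, $s$ even. Fabian (1968) asked which design makes the best use of this knowledge, and minimized the variance term by reducing it to a Čebyšev problem. The minimum is determined by the largest slope at zero of a polynomial of degree $s-1$ bounded by one on the design interval. Thus a single hardest perturbation of $f$ tells how well the best design performs. His paper ends by asking what happens when the design is restricted to a given class. We study how far the principle of the hardest perturbation extends, for arbitrary convex prior knowledge and for restricted as well as unrestricted designs.

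Later work has mostly treated one class at a time. Erickson, Fabian and Mařík (1995) continued the study of difference formulas. Optimal speeds for smooth strongly convex functions are given by Polyak and Tsybakov (1990); for their dependence on $k$ see Akhavan et al. (2024) and Zhang et al. (2026). For the class of all Lipschitz convex functions the speed is $n^{-1/2}$ up to logarithms (Agarwal et al. (2013)). Carpentier et al. (2026) removed the logarithms for $k=1$.

The closest general results concern a real functional and a given experiment. Donoho and Liu (1991) showed that a two-point modulus gives the speed of estimating a linear functional over a convex class. Juditsky and Nemirovski (2020) treated certain non-linear real functionals by bisection. For noisy gradients, Chatterjee et al. (2016) introduced a local two-point bound and gave a procedure nearly attaining it for $k=1$. The decision-estimation coefficient of Foster et al. (2021) applies to very general sequential problems, but it is the value of a game against many alternatives at once. We know of no earlier result which identifies the dimensions in which two alternatives suffice.

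The following two assumptions hold throughout.

**ASSUMPTION 2.1.** $K$ is a non-empty compact convex subset of $R^k$, and $\mathcal F$ is a non-empty convex set of continuous convex functions on $K$.

**ASSUMPTION 2.2.** $\mathcal X$ is a compact metric space. $T$ is a linear map from the span of $\mathcal F$ to the continuous functions on $\mathcal X$, with $|Tf|\le1$ for $f\in\mathcal F$. The permitted designs form a non-empty, convex, weakly closed set $\Xi$ of probability measures on $\mathcal X$. For each observation a design $\xi\in\Xi$ is selected on the basis of the past, a point $x$ is drawn from $\xi$, and $x$ and $Y=Tf(x)+Z$ are observed. Given the past and $x$, the error $Z$ is standard normal.

Our upper bounds use only that $Z$ has conditional mean zero and conditional variance at most one. In the *Kiefer-Wolfowitz case*, $\mathcal X=K$, $Tf=f$, and all designs are permitted. Other choices describe observations of derivatives, indirect observations, and designs confined to a subregion or to bounded densities.

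Put $V(f)=\min_Kf$ and $e_f=f-V(f)$. Then $R_n=\inf\sup_{f\in\mathcal F}Ee_f(X)$, the infimum being over all procedures which propose a point $X\in K$ after at most $n$ observations. Put

$$\|h\|^2=\max_{\xi\in\Xi}\int(Th)^2d\xi,\qquad \Delta(f,g)=\min_K(e_f+e_g)=2V\big(\tfrac12(f+g)\big)-V(f)-V(g),\tag{2.3}$$

$$\omega(\epsilon)=\sup\{\Delta(f,g):\ f,g\in\mathcal F,\ \|f-g\|\le\epsilon\}.\tag{2.4}$$

The quantity $\Delta$ is the discrepancy of Agarwal et al. (2012). In the Kiefer-Wolfowitz case $\|\cdot\|$ is the Čebyšev norm. For example, for functions on an interval with $f''\ge 1/C$ and $|f^{(s+1)}|\le C$, the Landau-Kolmogorov inequality gives $\omega(\epsilon)=O(\epsilon^{2s/(s+1)})$. At $\epsilon=n^{-1/2}$ this is Fabian's speed.

The number six arises as follows. A better point than the current one may lie at the end of a narrow valley, whose depth is a small fraction $\lambda$ of the height of its walls. Convexity of the functions leaves room for about $\lambda^{-(k-2)/2}$ essentially different valleys (Lemma 3.5). Convexity of the class makes a narrow valley easy to check: about $\lambda^2\epsilon^{-2}$ observations suffice (Lemmas 3.2 and 3.4). The product is $O(\epsilon^{-2})$ for all small $\lambda$ exactly when $k\le6$.

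The letter $C$ denotes constants which depend only on $k$ and may change from line to line, and $|\cdot|$ is the Euclidean norm. The *center* of a compact convex set $D$ of dimension $m$ is the center of its John ellipsoid in the affine hull of $D$. In suitable affine coordinates, which we call *normal*, $D$ lies between the balls of radii $1$ and $m$ about its center. We use the minimax theorem of Fan (1953) in the following form. If $P$ is compact and convex, $Q$ is convex, and $F(p,q)$ is convex and continuous in $p$ and concave in $q$, then $\min_p\sup_qF=\sup_q\min_pF$.

## 3. Preliminary lemmas.

**LEMMA 3.1.** (i) *If $a\ge1$, then $\omega(a\epsilon)\le4a^2\omega(\epsilon)$.* (ii) *There is a point $c\in K$ with $e_f(c)\le C\omega(2)$ for all $f\in\mathcal F$.*

PROOF. For equally spaced points $f_0,\dots,f_4$ of a segment in $\mathcal F$,

$$\Delta(f_0,f_4)=\Delta(f_0,f_2)+2\Delta(f_1,f_3)+\Delta(f_2,f_4).$$

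Hence $\omega(2\epsilon)\le4\omega(\epsilon)$, which implies (i).

All distances in $\mathcal F$ are at most $2$. Let $N=2^j$ be the least power of two exceeding $k$, and let $\bar f$ be the mean of $f_1,\dots,f_N\in\mathcal F$. Averaging in pairs $j$ times gives $V(\bar f)\le N^{-1}\sum V(f_i)+j\omega(2)/2$. At a point of minimum of $\bar f$ we therefore have $\sum e_{f_i}\le Nj\omega(2)/2$. So any $k+1$ of the compact convex sets $\{e_f\le Nj\omega(2)/2\}$ intersect, and Helly's theorem gives (ii). ∎

A *test* between two subsets of $\mathcal F$ rejects one of them. It *errs* if the rejected set contains the true $f$. The next lemma chooses the design by the game of Kiefer and Wolfowitz (1959); compare also Atkinson and Fedorov (1975).

**LEMMA 3.2.** *Let $\mathcal A,\mathcal B\subset\mathcal F$ be non-empty and convex, with $\|g-g'\|\ge\zeta>0$ for all $g\in\mathcal A$, $g'\in\mathcal B$. For $0<\alpha\le\frac12$ there is a test between them which uses at most $C\zeta^{-2}\log(1/\alpha)$ observations from one design and errs with probability at most $\alpha$.*

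PROOF. The integral $\int(Th)^2d\xi$ is affine and continuous in $\xi$ and convex in $h$. By the minimax theorem, for some $\xi\in\Xi$ it is at least $\zeta^2$ for all $h\in\mathcal A-\mathcal B$. Take the element of least norm in the closure of $T(\mathcal A-\mathcal B)$ in $L^2(\xi)$, and normalize it to a unit vector $w$. Then $\int wTg\,d\xi\ge\int wTg'\,d\xi+\zeta$ for all $g\in\mathcal A$, $g'\in\mathcal B$.

The variable $w(x)Y$ has conditional mean $\int wTf\,d\xi$ and second moment at most $2$. An average of $\lceil32\zeta^{-2}\rceil$ such variables deviates from this mean by $\zeta/2$ or more with probability at most $\frac14$. Comparison with a threshold gives a test with error probability at most $\frac14$. Repeat it $C\log(1/\alpha)$ times and follow the majority. Since $\zeta\le2$, rounding affects only $C$. ∎

In the next two lemmas $\mathcal G$ is a non-empty convex subset of $\mathcal F$, $c\in K$, and

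$$e_g(c)\le r\quad\text{for all } g\in\mathcal G.\tag{$*$}$$

For $L>0$ put

$$D(\mathcal G,L)=\{y\in K:\ g(y)\le g(c)+L\ \text{ for all } g\in\mathcal G\}.$$

This set is compact and convex and contains $c$. On it each $g\in\mathcal G$ has oscillation at most $L+r$. We write $\Delta_D$ for $\Delta$ with all minima taken over $D$.

**LEMMA 3.3.** *If $D=D(\mathcal G,L)$ and $f_1,f_2\in\mathcal G$, then $\Delta_D(f_1,f_2)\le(1+r/L)\,\omega(\|f_1-f_2\|)$.*

PROOF. The functions $p=\lambda(g-g(c)-L)$ with $\lambda\ge0$, $g\in\mathcal G$ form a convex set. Their supremum is $0$ on $D$ and $+\infty$ elsewhere. Let $\bar f=\frac12(f_1+f_2)$ and $\zeta>0$. By the minimax theorem, some such $p$ satisfies $V(\bar f+p)\ge\min_D\bar f-\zeta$. Evaluating $\bar f+p$ at $c$ gives $\lambda L\le r+\zeta$. Since $\min_Df_i\ge V(f_i+p)$,

$$\Delta_D(f_1,f_2)\le2\zeta+\Delta(f_1+p,f_2+p)=2\zeta+(1+\lambda)\,\Delta\Big(\frac{f_1+\lambda g}{1+\lambda},\frac{f_2+\lambda g}{1+\lambda}\Big).$$

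The last two functions belong to $\mathcal F$ and their distance is at most $\|f_1-f_2\|$. Let $\zeta\to0$. ∎

The following lemma gives information about functions as far as $\epsilon/\lambda$ apart, although it uses the modulus only at $\epsilon$.

**LEMMA 3.4.** *Let $D\subset K$ be compact and convex, $c,y\in D$, and $\lambda>0$. Suppose that $\Delta_D(f_1,f_2)\le\delta'$ whenever $f_1,f_2\in\mathcal G$ and $\|f_1-f_2\|\le\epsilon$. Let $\mathcal A\subset\mathcal G$ be non-empty and convex, with $g(y)\le\min_Dg+\ell$ for all $g\in\mathcal A$. Let $\mathcal A^+$ consist of the $g'\in\mathcal G$ with $\|g'-g\|\le\epsilon/\lambda$ for some $g\in\mathcal A$. Then for every $f\in\mathcal G$ there is a $z\in D$ such that*

$$f(z)\le f(y)+\lambda\ell+(1+\lambda)\delta',\tag{3.4.1}$$

$$g'(z)-g'(c)\le\lambda^{-1}[r+(1+\lambda)\delta']\quad\text{for all } g'\in\mathcal A^+.\tag{3.4.2}$$

PROOF. First fix $g'\in\mathcal A^+$ and a corresponding $g\in\mathcal A$. The functions $(f+\lambda g)/(1+\lambda)$ and $(f+\lambda g')/(1+\lambda)$ belong to $\mathcal G$ and are at most $\epsilon$ apart. So some $z\in D$ minimizes both $f+\lambda g$ and $f+\lambda g'$ on $D$ to within $(1+\lambda)\delta'$. Comparing the first function at $z$ and $y$ gives (3.4.1). Comparing the second at $z$ and $c$ gives (3.4.2) for this $g'$.

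The points of $D$ satisfying (3.4.1) form a compact convex set which does not depend on $g'$, and $\mathcal A^+$ is convex. The minimax theorem, applied to $g'(z)-g'(c)$, gives one $z$ for all $g'$. ∎

The last lemma is geometric. Coverings of this kind go back to Ewald, Larman and Rogers (1970). The idea of counting their members by a product of primal and dual volumes is found in Arya et al. (2022), where the exponent is $(k-1)/2$. Here a contraction towards $c$ lowers it to $(k-2)/2$.

**LEMMA 3.5.** *Let $D\subset R^k$ be compact and convex with center $o$, let $c\in D$ and $0<\mu\le\sigma\le\frac14$, and put*

$$Sy=(1-\sigma-\mu)y+\sigma c+\mu o.$$

*There are points $z_1,\dots,z_M\in D$, with*

$$M\le C\sigma^{-k-1}\mu^{-(k-2)_+/2}\log^2(1/\mu),\tag{3.5.1}$$

*such that every $z\in S(D)$ has a representative $z_i$ in the following sense: for every bounded convex $g$ on $D$,*

$$|g(z)-g(z_i)|\le\sigma(\sup\nolimits_Dg-\inf\nolimits_Dg).\tag{3.5.2}$$

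PROOF. We may suppose that $D$ has dimension $m\ge1$, and use normal coordinates. By Nesterov and Nemirovskii (1994, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2), the interior of $D$ carries a self-concordant barrier $\phi$ with parameter $\vartheta\le C$. Its Hessian is positive definite, and with $|h|_z^2=h\cdot\phi''(z)h$ it has these properties:

(a) if $|h|_z=q<1$, then $z+h$ is interior to $D$, and the norms $|\cdot|_z$ and $|\cdot|_{z+h}$ differ by a factor at most $(1-q)^{-1}$;

(b) $\phi'(z)\cdot(y-z)\le\vartheta$ for all $y\in D$.

Let $E(z)=\{z+h:|h|_z\le\sigma/8\}$. Choose a maximal family of points $z_i\in S(D)$ with disjoint sets $E(z_i)$. For $z\in S(D)$, the set $E(z)$ meets some $E(z_i)$. By (a), both $|z-z_i|_z$ and $|z-z_i|_{z_i}$ are at most $[1+(8/7)^2]\sigma/8<\sigma$. Hence $z_i\in(1-\sigma)z+\sigma D$ and $z\in(1-\sigma)z_i+\sigma D$, which gives (3.5.2).

To count the points, let $\nu$ be the measure with density $(\det\phi'')^{1/2}$. By (a), $\nu(E(z_i))\ge\sigma^m/C$, and $E(z_i)$ lies in $D^*=\frac12S(D)+\frac12D$. Since $\phi'$ is one-to-one, the Schwarz inequality gives

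$$\nu(A)^2\le \operatorname{vol}A\cdot\operatorname{vol}\phi'(A).\tag{3.5.3}$$

We also use the following fact. The points of a convex set which lie in a given ball of radius $b$, and within distance $a$ of the boundary of the set, have volume at most $Cb^{m-1}a$. Indeed, they lie within distance $a$ of the boundary of the intersection with the ball, and this intersection has surface area at most that of the ball.

Let $z\in D^*$ and $p=\phi'(z)$. The distance $d(z)$ of $z$ from the boundary of $D$ is at least $\mu/2$, and (b) gives $|p|\le\vartheta/d(z)$. Both $c$ and $z+\frac12\sigma(z-c)$ belong to $D$, so (b) also gives

$$-\vartheta\le p\cdot(z-c)\le2\vartheta/\sigma.$$

Consequently $p$ belongs to the convex set

$$Q=\{q:\ q\cdot(y-c)\le3\vartheta/\sigma\ \text{ for all } y\in D\}.$$

If $z\ne c$, the vector $p+5\vartheta\sigma^{-1}(z-c)/|z-c|^2$ does not belong to $Q$, as is seen by taking $y=z$. Thus $p$ is within $5\vartheta/(\sigma|z-c|)$ of the boundary of $Q$.

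Classify the points of $D^*$ by two numbers: $a=2^i\mu/2$ such that $a\le d(z)<2a$, and the least $b=2^ja$, $j\ge0$, such that $|z-c|\le b$. There are at most $C\log^2(1/\mu)$ classes, and $1\le b/a\le C/\mu$. For a class $A$ with $b=a$, the volumes in (3.5.3) are at most $Ca^m$ and $Ca^{-m}$. If $b>a$, then $|z-c|>b/2$ on $A$, and the fact above gives

$$\operatorname{vol}A\le Cb^{m-1}a,\qquad \operatorname{vol}\phi'(A)\le Ca^{1-m}(\sigma b)^{-1}.$$

In both cases $\nu(A)\le C\sigma^{-1/2}(b/a)^{(m-2)/2}$. Summing over the classes and dividing by $\sigma^m/C$ proves (3.5.1). ∎

## 4. A procedure and its speed.

**REMARK 4.1.** We first describe one *step* of the procedure. Its purpose is to halve $L$ while increasing the minimum of $f$ over $D(\mathcal G,L)$ only slightly. We are given $\mathcal G,c,r$ satisfying $(*)$, and positive numbers with

$$\eta\le\tfrac1{100},\qquad \omega(\epsilon)\le\delta\le\eta^3r/34,\qquad L\ge\eta r.\tag{4.1.1}$$

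Put $D=D(\mathcal G,L)$ and $\lambda=16r/L$. The step also uses a number $\mu\in(0,\eta^2]$ and a compact convex set $D_1\subset D$, which contains $c$ and has center $o$. We call this pair *adequate* for $f$ if

$$D_1\supset\{y\in D: f(y)\le f(c)+r\},\qquad \mu\,e_f(o)\le\eta^2r.\tag{4.1.2}$$

The *standard* pair $D_1=D$, $\mu=\eta^2r/(L+r)$ is adequate for every $f\in\mathcal G$.

Apply Lemma 3.5 to $D_1$ with $\sigma=\eta^2$, and form the $2M$ convex sets

$$\mathcal A_i=\{g\in\mathcal G: g(z_i)\le\min\nolimits_Dg+4\eta L\},\qquad \mathcal B_j=\{g\in\mathcal G: g(z_j)>g(c)+L/4\}.$$

Call $\mathcal A_i$ and $\mathcal B_j$ *separated* if both are non-empty and all distances between them exceed $\epsilon/\lambda$. As long as there is a separated pair with neither member yet rejected, test it by Lemma 3.2. This takes at most $2M$ tests, and none if $\lambda\le\epsilon/2$. Finally, let $\mathcal G'$ be $\mathcal G$ with the rejected sets $\mathcal B_j$ removed. It is the intersection of $\mathcal G$ with half-spaces, and so is convex.

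**LEMMA 4.2.** *Suppose that $f\in\mathcal G$, that the pair $D_1,\mu$ is adequate for $f$, and that no test of the step errs. Then $f\in\mathcal G'$ and*

$$\min_{D(\mathcal G',L/2)}f\ \le\ \min_Df+100\eta r.\tag{4.2.1}$$

PROOF. No rejected set contains $f$, so $f\in\mathcal G'$. Since $\eta^2(L+r)\le2\eta L$, replacing a point of $S(D_1)$ by its representative changes any $g\in\mathcal G$ by at most $2\eta L$. For $y\in D_1$, convexity and (4.1.2) give

$$g(Sy)\le g(y)+4\eta L\quad(g\in\mathcal G),\qquad f(Sy)\le f(y)+2\eta^2r.\tag{4.2.2}$$

Let $\theta$ minimize $f$ on $D$; then $\theta\in D_1$. Let $z_i$ represent $y=S\theta$. As $2\eta^2r\le2\eta L$, we have $f\in\mathcal A_i$. Moreover $g(y)\le\min_Dg+6\eta L$ for all $g\in\mathcal A_i$.

By Lemma 3.3 we may apply Lemma 3.4 with $\mathcal A=\mathcal A_i$, $\ell=6\eta L$ and $\delta'=(1+r/L)\delta$. By (4.1.1), $(1+\lambda)\delta'\le34\delta/\eta^2\le\eta r$. We obtain a point $z\in D$ with

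$$f(z)\le\min_Df+2\eta^2r+97\eta r,\qquad g'(z)\le g'(c)+L/8\quad(g'\in\mathcal A_i^+).$$

The first inequality shows that $z\in D_1$. Let $z_j$ represent $Sz$. For all $g'\in\mathcal A_i^+$,

$$g'(z_j)\le g'(c)+L/8+6\eta L\le g'(c)+L/4.$$

Hence $\mathcal B_j$ is empty or separated from $\mathcal A_i$. The set $\mathcal A_i$ contains $f$ and is never rejected, so $\mathcal B_j$ is empty or rejected. It follows that every $g\in\mathcal G'$ satisfies

$$g(Sz)\le g(z_j)+2\eta L\le g(c)+L/2.$$

Thus $Sz\in D(\mathcal G',L/2)$, and (4.2.2) gives (4.2.1). ∎

**THEOREM 4.3.** *Under Assumptions 2.1 and 2.2, with $\gamma=2/\max\{4,k-2\}$, for all $n\ge2$,*

$$\tfrac14\,\omega(n^{-1/2})\ \le\ R_n\ \le\ (C\log n)^C\,\omega(n^{-\gamma}).\tag{4.3.1}$$

*In particular, for $k\le6$ the two bounds differ only by the factor $4(C\log n)^C$.*

PROOF. The lower bound is the argument of Le Cam (1973). If $\|f-g\|\le n^{-1/2}$, the laws of the observations under $f$ and $g$ have Kullback-Leibler divergence at most $\frac12$, whatever the procedure. By Pinsker's inequality their total variation distance is at most $\frac12$. Hence $E_fe_f(X)+E_ge_g(X)\ge\frac12\Delta(f,g)$.

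For the upper bound we may suppose, by Lemma 3.1, that $0<\omega(\epsilon)<\infty$ for all $\epsilon>0$. Fix $\epsilon\in(0,\frac12]$ and $\delta\ge2\omega(\epsilon)$, and put $\Lambda=\log(2/\epsilon)$. We construct a procedure with at most $C\Lambda^C\epsilon^{-1/\gamma}$ observations and expected excess at most $C\Lambda^3\delta$.

*Reduction of the domain.* By Lemma 3.1, $(*)$ holds for $\mathcal G=\mathcal F$, some $c$, and some $r=r_0=C\delta\epsilon^{-2}\ge\delta$. Put $K_0=D(\mathcal F,4r_0/\epsilon)$. For any $f$, apply Lemma 3.4 with $D=K$, $\mathcal A=\{f\}$, $y$ a point of minimum of $f$, $\ell=0$, $\lambda=\epsilon/2$ and $\delta'=\delta/2$. Here $\mathcal A^+=\mathcal F$, and we get $\min_{K_0}f\le V(f)+\delta$. By Lemma 3.3, taking minima over $K_0$ at most doubles the modulus.

At the price of an additional excess $\delta$ we therefore replace $K$ by $K_0$, leaving the observations unchanged. From now on $\omega(\epsilon)\le\delta$, and all members of $\mathcal F$ have oscillation at most $H=5r_0/\epsilon=C\delta\epsilon^{-3}$ on $K$.

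*The procedure.* Put $J=1+\lceil\log_2(H/\delta)\rceil$ and $\eta=1/(400kJ)$. Start with any $c\in K$ and $r=H$. As long as $r\ge34\delta/\eta^3$, carry out the following *phase*.

1. Put $\mathcal G=\{g\in\mathcal F:e_g(c)\le r\}$ and $L=H$. Then $\mathcal G$ is convex and $D(\mathcal G,L)=K$.
2. As long as $L\ge\eta r$, perform a step with the standard pair and replace $\mathcal G,L$ by $\mathcal G',L/2$.
3. Replace $c$ by the center of the final set $D(\mathcal G,L)$, and $r$ by $r(k+\frac12)/(k+1)$.

At the end, or if $\mathcal G$ ever becomes empty, propose the current $c$. All choices depend on finitely many test outcomes, so they are measurable.

*The excess.* Suppose that no test errs and that $e_f(c)\le r$ at the beginning of a phase. The phase has at most $J$ steps. By Lemma 4.2, its final set $D$ contains a point $z$ with $e_f(z)\le100J\eta r\le r/4$. Also $e_f\le(1+\eta)r$ on all of $D$, because the final $L$ is less than $\eta r$. The center $c'$ of $D$ can be written as $(z+kz')/(k+1)$ with $z'\in D$. Therefore

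$$e_f(c')\le\frac{r/4+k(1+\eta)r}{k+1}\le\frac{k+\frac12}{k+1}\,r.$$

So the inequality $e_f(c)\le r$ is preserved. There are at most $C\Lambda$ phases, and the final excess is at most $34\delta/\eta^3\le C\Lambda^3\delta$.

In every step $1/\mu=\eta^{-2}(1+16/\lambda)\le C\Lambda^2\epsilon^{-3}$. By (3.5.1) the total number of tests is at most $\epsilon^{-C}$. Take $\alpha$ in Lemma 3.2 to be a sufficiently high power of $\epsilon$. Then some test errs with probability at most $\epsilon^3$, and this event adds at most $H\epsilon^3\le C\delta$ to the expected excess.

*The number of observations.* By Lemmas 3.2 and 3.5, one step uses at most

$$C\Lambda^C\,\mu^{-(k-2)_+/2}\,(\lambda/\epsilon)^2\tag{4.3.2}$$

observations. It uses none unless $\lambda>\epsilon/2$, and always $\lambda\le16/\eta\le C\Lambda$. In this range

$$\lambda^2(1+1/\lambda)^{(k-2)_+/2}\le(1+\lambda)^2(1+1/\lambda)^{(k-6)_+/2}\le C\Lambda^2\epsilon^{-(k-6)_+/2}.$$

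There are at most $C\Lambda^2$ steps, and $2+(k-6)_+/2=1/\gamma$. The total is therefore at most $C\Lambda^C\epsilon^{-1/\gamma}$.

Given $n$, take $\epsilon=(C_1\log n)^{C_1}n^{-\gamma}$ with a large $C_1$ depending only on $k$, and $\delta=2\omega(\epsilon)$, where $\omega$ is again the original modulus. If $\epsilon\le\frac12$, the procedure uses at most $n$ observations, and Lemma 3.1(i) gives (4.3.1). If $\epsilon>\frac12$, the point of Lemma 3.1(ii) has excess at most $C\omega(\epsilon)$, with the same conclusion. ∎

**REMARK 4.4.** If $\Xi$ consists of a single design, (4.3.1) holds with $\gamma=\frac12$ for every $k$. Indeed, all separated pairs of a step, at most $M^2\le\epsilon^{-C}$ in number, can then be tested on one sample. This removes the power of $\mu$ from (4.3.2). Any polynomial loss in high dimensions is thus due to the need for different designs in different tests.

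In the Kiefer-Wolfowitz case the standard pair can be improved by cutting off parts of $D$. The cuts are a variant of the pyramid construction of Nemirovsky and Yudin (1983).

**LEMMA 4.5.** *Let $D$ be compact and convex, $c\in D$ and $0<h\le L$. Let $f$ be convex, with $f\le f(c)+L$ on $D$. From at most $C\log(2L/h)$ successively chosen values of $f$, each known to within $h$, one can find a compact convex $D_1\subset D$ which contains $\{y\in D:f(y)\le f(c)+h\}$ and whose center $o$ satisfies $f(o)\le f(c)+Ch$.*

PROOF. Let $D$ have dimension $m\ge1$, put $s=1/(64m^2)$, and start with $D_1=D$. Use normal coordinates for the current $D_1$, with origin at its center. Choose at most $C$ points on the sphere of radius $\frac14$ whose convex hull $P$ contains the ball of radius $\frac14(1-s)^{1/2}$. Let $p$ be the point with the largest approximate value, so that $f\le f(p)+2h$ on $P$.

If the approximate value of $f(p)-f(c)$ is at most $(4+2/s)h$, stop. Then $f(0)\le f(c)+Ch$.

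Otherwise $f(p)>f(c)+(2+2/s)h$. Let $y\in D_1$ satisfy $p\cdot y>\frac18$, and put $q=p-s(y-p)$. Then

$$|q|^2\le\tfrac1{16}-\tfrac18s+4m^2s^2=\tfrac1{16}(1-s),$$

so $q\in P$. By convexity $f(y)\ge f(p)-2h/s>f(c)+h$. Remove all such $y$ from $D_1$ and repeat.

Each cut removes a cap of height $\frac12$ from the unit ball, hence at least the fraction $1/C$ of the volume of $D_1$. The set $c+(h/L)(D-c)$ is never touched. So there are at most $C\log(L/h)$ cuts. ∎

**THEOREM 4.6.** *In the Kiefer-Wolfowitz case suppose that $\omega(\epsilon)\le A\epsilon^2$ for all $\epsilon>0$, where $A\ge1$. Then for $n\ge2$,*

$$R_n\le A(C\log n)^Cn^{-\beta},\qquad \beta=\begin{cases}1&\text{if } k\le6,\\ (k-2)/(2k-8)&\text{if } k\ge7.\end{cases}\tag{4.6.1}$$

PROOF. For $k\le6$ this follows from Theorem 4.3. For $k\ge7$ use the same procedure with $\delta=2A\epsilon^2$, and with one change. Put $\kappa=\epsilon^{4/(k-2)}$. In a step with $L>r/\kappa$, obtain $D_1$ from Lemma 4.5 with $h=r/\kappa$. Then $e_f(o)\le Cr/\kappa$, so that $D_1$ together with $\mu=\eta^2\kappa/C$ is adequate.

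A median of means supplies each required value of $f$, with failure probability any fixed power of $\epsilon$, from

$$C\Lambda(1+h^{-2})\le C\Lambda(1+\kappa^2\epsilon^{-4})$$

observations. We count a failure as an error. If the construction removes $c$ or exceeds its bound on the number of cuts, an error has occurred, and we stop and propose $c$. The expected excess remains at most $C\Lambda^3\delta$.

In every step we now have $1/\mu\le C\Lambda^2\min\{1/\kappa,\,1+1/\lambda\}$. Hence (4.3.2) is at most $C\Lambda^C\epsilon^{-2}\kappa^{-(k-6)/2}$. Since

$$\epsilon^{-2}\kappa^{-(k-6)/2}=\kappa^2\epsilon^{-4}=\epsilon^{-2/\beta},$$

the total number of observations is at most $C\Lambda^C\epsilon^{-2/\beta}$. Take $\epsilon=(C_1\log n)^{C_1}n^{-\beta/2}$ and conclude as before. ∎

## 5. The exponents for $k\ge7$ cannot be improved.

**REMARK 5.1.** In this section $k\ge7$. Write $y=(u,t)\in R^{k-1}\times R$, and let $\Gamma$ be the cone $|u|\le t$. On the unit sphere of $R^{k-1}$ choose disjoint caps of radii $j^{-2}/C$, $j=1,2,\dots$. In the concentric cap of half the $j$th radius choose a set $\mathcal V_j$ of $M_j=2^{j(k-2)}$ points. This can be done so that each point of $\mathcal V_j$ has distance at least $\rho_j=j^{-2}2^{-j}/C\le1$ from all other points of $\mathcal V=\bigcup\mathcal V_j$. Put $\lambda_j=\rho_j^2/64$. For $v\in\mathcal V_j$ we also write $\lambda_v$ for $\lambda_j$, and similarly for other sequences.

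Put $\hat v=(v,1)$ and $s_v(y)=t-v\cdot u$, so that $s_{v'}(\hat v)=|v-v'|^2/2$. Define

$$a_v(y)=\min\Big\{t-\tfrac12s_v(y),\ \inf_{v'\in\mathcal V,\,v'\ne v}\frac{s_{v'}(y)}{s_{v'}(\hat v)}\Big\},\qquad g_v=t-(1+\lambda_v)a_v.$$

Each $g_v$ is convex, Lipschitz and positively homogeneous. On $\Gamma$ we have $-\lambda_vt\le g_v\le t$. Further, $g_v(\hat v)=-\lambda_v$, and $g_v(\hat v')=1$ for $v'\ne v$.

**LEMMA 5.2.** (i) *If $y\in\Gamma$ and $g_v(y)<0$, then $g_{v'}(y)>0$ for all $v'\ne v$.*

(ii) *Let $g=\sum w_vg_v$ be a finite sum with $w_v\ge0$, and let $g(y)<0$ at $y=(u,t)\in\Gamma$. Then the $v$ with $g_v(y)<0$ carries more than half of the total weight, and $g(t\hat v)\le g(y)$.*

PROOF. By homogeneity let $t=1$ and $\sum w_v=1$. Suppose $g_v(y)<0$ and put $d=1-a_v(y)$. Then $0\le d<\lambda_v$ and $s_v(y)\le2d$. For $v'\ne v$ it follows that $a_{v'}(y)\le4d/\rho_v^2$, whence

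$$0\le1-g_{v'}(y)\le d/(8\lambda_v)\le\tfrac18.$$

This proves (i). If $g(y)<0$, it also gives $\frac78(1-w_v)<\lambda_v$, so $1-w_v<2\lambda_v<\frac12$. On passing from $y$ to $\hat v$, the term $w_vg_v$ decreases by at least $d/2$. The other terms together increase by at most $2\lambda_v\cdot d/(8\lambda_v)=d/4$. ∎

**LEMMA 5.3.** *Let $f_1,\dots,f_M\in\mathcal F$, $M\ge4$, have disjoint sets $\{f_i<0\}$ and minima at most $-d<0$. Suppose that for some continuous $m_0$ on $\mathcal X$,*

$$M^{-1}\sum_i(Tf_i-m_0)^2\le1/(4n).$$

*Then $R_n\ge d/2$.*

PROOF. Fix a procedure. Let $P_i$ and $P_0$ be its laws when the regression function is $Tf_i$ and $m_0$, respectively. The Kullback-Leibler divergence $\int\log(dP_0/dP_i)\,dP_0$ equals $\frac12E_0\sum_l(Tf_i-m_0)^2(x_l)$, where $x_l$ are the design points. Its average over $i$ is at most $\frac18$. By Pinsker's inequality the average total variation distance is at most $\frac14$. So the average of $P_i\{f_i(X)<0\}$ is at most $1/M+\frac14\le\frac12$. ∎

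**THEOREM 5.4.** *For every $k\ge7$ there is a problem satisfying Assumptions 2.1 and 2.2, in which values of $f$ are observed on a fixed subset of $K$, such that*

$$\omega(\epsilon)\le\epsilon\quad(\epsilon>0),\qquad R_n\ge C^{-1}n^{-2/(k-2)}(\log n)^{-4}\quad(n\ge2).$$

*Hence $\gamma$ in Theorem 4.3 cannot be increased.*

PROOF. Let $K=\Gamma\cap\{t\le1\}$, and let $\mathcal F$ be the convex hull of the $g_v$. Let $\mathcal X$ be the closure of $\{\hat v:v\in\mathcal V\}$, let $T$ be restriction to $\mathcal X$, and permit all designs. By Lemma 5.2 and homogeneity, $V(f)=\min\{0,\min_{\mathcal X}f\}$. Thus $|V(f)-V(g)|\le\|f-g\|$, and (2.3) gives $\omega(\epsilon)\le\epsilon$.

On $\mathcal X$ the function $g_v$ equals $1$ except at $\hat v$. So Lemma 5.3 applies to the $g_v$ with $v\in\mathcal V_j$, with $m_0=1$ and $d=\lambda_j$, as soon as $M_j\ge16n$. Take the least such $j$, and note that $\lambda_j=j^{-4}M_j^{-2/(k-2)}/C$. ∎

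**THEOREM 5.5.** *For every $k\ge7$ there are $K$ and $\mathcal F$ satisfying Assumption 2.1, with $|f|\le 1$ on $K$ for all $f\in\mathcal F$, such that in the Kiefer-Wolfowitz case*

$$\omega(\epsilon)\le C\epsilon^2\quad(\epsilon>0),\qquad R_n\ge C^{-1}n^{-(k-2)/(2k-8)}(\log n)^{-8}\quad(n\ge2).$$

*Hence $\beta$ in Theorem 4.6 cannot be increased.*

PROOF. Let $K=\Gamma\cap\{t\le2\}$ and $N_v=(t-1-s_v/\lambda_v)_+$. These functions are convex, take values in $[0,1]$, and vanish for $t\le1$ and at $(0,2)$. Also $N_v(2\hat v)=1$. No two are positive at the same point, because on $\Gamma$

$$s_v+s_{v'}\ge t(2-|v+v'|)\ge t|v-v'|^2/4\ge16t\max\{\lambda_v,\lambda_{v'}\}.$$

Put $\tau_j=M_j^{-1/2}$ and $b_j=\tau_j/\lambda_j=Cj^42^{-j(k-6)/2}$. As $k\ge7$, we can fix $j_0$ with $\sum_{j\ge j_0}b_j\le1$. For each $j\ge j_0$ set aside one point $v_j\in\mathcal V_j$. For the other $v\in\mathcal V_j$ define

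$$f_v=t^2+b_j\max\{g_v,\ 2t-4\tau_j\}+b_jN_v+N_{v_j}.\tag{5.5.1}$$

Let $\mathcal F$ be the convex hull of these functions. They are bounded by $10$. Dividing them by $10$ changes only constants, and we omit this factor.

*The minimum.* Let $f=\sum w_vf_v\in\mathcal F$, and put $V_v(f)=\min_{0\le t\le\tau_v}f(t\hat v)\le0$. We claim that

$$V(f)=\sum\nolimits_vV_v(f),\quad\text{with at most one non-zero term.}\tag{5.5.2}$$

This is clear if $V(f)=0$. Suppose $f(y)<0$. Then $\sum w_vb_vg_v(y)<0$. By Lemma 5.2 exactly one $v$ has $g_v(y)<0$. It carries more than half of the weights $w_vb_v$, so it depends only on $f$.

From $0>f(y)\ge t^2-b_v\lambda_vt$ we get $t<\tau_v$. At this height all functions $N$ vanish, and the maximum in $f_v$ equals $g_v$. On passing from $y$ to $t\hat v$, the maximum in any other $f_{v'}$ increases by no more than $g_{v'}$ does. Lemma 5.2(ii) therefore gives $f(t\hat v)\le f(y)$, and so $V(f)=V_v(f)$. Since $g_v\ge0$ on the rays through the other points $\hat v'$, the function $f$ is not negative there. This proves (5.5.2).

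*The modulus.* Let $W_j=\sum_{v\in\mathcal V_j}w_v$. For $0\le t\le\tau_v$,

$$f(t\hat v)=t^2+\sum\nolimits_jb_jW_j\max\{t,\,2t-4\tau_j\}-(1+\lambda_v)w_vb_vt.$$

The coefficients can be read from values of $f$:

$$W_j=f(2\hat v_j)-f(0,2),\qquad w_vb_v=f(2\hat v)-f(0,2).$$

So if $\tilde f\in\mathcal F$ and $\|f-\tilde f\|\le\epsilon$, then $(f-\tilde f)(t\hat v)$ has Lipschitz constant at most $8\epsilon$ on $[0,\tau_v]$. If $t_0$ minimizes $f(t\hat v)$ on this interval, strong convexity gives

$$\tilde f(t_0\hat v)-\tilde f(t\hat v)\le-(t-t_0)^2+8\epsilon|t-t_0|\le16\epsilon^2.$$

Hence $2V_v(\frac12(f+\tilde f))-V_v(f)-V_v(\tilde f)\le16\epsilon^2$. By (5.5.2), $\Delta(f,\tilde f)$ is the sum of these expressions over $v$, and at most three of them are non-zero. Thus $\omega(\epsilon)\le48\epsilon^2$.

*The risk.* Fix $j\ge j_0$ and consider the $M_j-1$ functions (5.5.1). Their minima equal $-\tau_j^2/4=-1/(4M_j)$, and the sets where they are negative are disjoint. Put

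$$m_0=t^2+b_j\max\{t,\,2t-4\tau_j\}+N_{v_j}.$$

The maxima in $f_v$ and $m_0$ coincide for $t\ge4\tau_j$, and elsewhere differ by at most $8\tau_j$. Thus $|f_v-m_0|\le b_j(N_v+8\tau_j)$. The average of $(f_v-m_0)^2$ over $v$ is therefore at most

$$Cb_j^2/M_j\le Cj^82^{-j(2k-8)}.$$

Take the least $j\ge j_0$ for which the last expression is at most $1/(4n)$. Then $2^{j(2k-8)}\le Cn(\log n)^8$. Lemma 5.3 gives $R_n\ge2^{-j(k-2)}/C$, and the assertion follows. ∎

**EXAMPLE 5.6.** Consider the Kiefer-Wolfowitz case and the convex classes with $\omega(\epsilon)=O(\epsilon^2)$. The two-point bound permits the speed $n^{-1}$ for each of them. Up to logarithms, the slowest speed among them is $n^{-1}$ for $k\le6$, $n^{-5/6}$ for $k=7$, $n^{-3/4}$ for $k=8$, and $n^{-2/3}$ for $k=10$. As $k$ grows the exponent decreases to $\frac12$, which is the exponent for the class of all Lipschitz convex functions.

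**REMARK 5.7.** The procedure of Section 4 requires $n$ and $\mathcal F$ to be known, and we make no claim about the cost of computing its designs. We have not determined the best power of $\log n$ in (4.3.1), or the best dependence of the constants on $k$.
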